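\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Robust feasibility of barrier-based tracking systems\\ and its relation to fixed-time convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Newton-type tracking system follows the minimizer of a barrier-relaxed convex control problem and remains feasible, provided that the plant model is exact.
This paper asks which gains and barriers preserve feasibility when the plant is disturbed.
A design is called robust if, for every problem, its bounded solutions never reach the boundary of the feasible set and, for a non-degenerating barrier weight, eventually keep a common margin.
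For bounded disturbances, the robust designs are characterized exactly.
As a consequence, a finite-time convergent gain can be made robust by the choice of the barrier if and only if it is fixed-time convergent, and a linear gain never can.
For radial corrections and barriers of self-concordant type, the characterization is extended to $\alpha$-H\"older disturbance paths, where the prediction term is dropped if $\alpha>1/2$.
There, a gain of order $r^q$ and the barrier $(-z)^{-p}$ are robust exactly if $q>\frac{1+\alpha}{2\alpha}\frac{p+2}{p+1}$.
In a case study, a known fixed-time design loses feasibility under every positive constant disturbance, and a change of the barrier repairs it.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Let an input-affine plant be subject to an unknown continuous disturbance path $\xi$,
\begin{equation}\label{eqn:plant}
x(t)=x_0+\int_0^t[f(x)+g(x)u]\,dt'+\xi(t),
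\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $f,g$ are continuously differentiable.
A Lipschitz path gives $\dot x=f(x)+g(x)u+d$ with a bounded model error $d$.
Rougher paths describe process noise.

In time-varying optimization (TVO), the control is generated by a tracking system.
The constraints on $u$ are moved into the cost by a barrier $B$.
A prediction term compensates the motion of $x$, and a Newton correction with gain $\psi$ drives the gradient of the relaxed cost to zero.
Fazlyab et al.\ \cite{Fazlyab} use a linear gain.
Schmidt, G\"ohrt, and Streif \cite{Schmidt} impose a Lyapunov decay constraint and use
\begin{equation}\label{eqn:psi}
\psi(r)=\frac\pi\tau\left(r^{1/2}+r^{3/2}\right),
\end{equation}
which gives convergence by the time $\tau$ from every strictly feasible initial value.
Their case study takes $B(z)=-1/z$.
Their feasibility proof needs an exact prediction.
Otherwise, the model error enters the gradient dynamics multiplied by $B''$, which is unbounded.
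If the boundary is reached, the controller ceases to be defined.
This raises the question of the present paper: does fixed-time convergence, which was introduced for speed, also protect feasibility?

Existing robustness results for TVO give sufficient conditions.
In \cite{Fazlyab}, the error of the entire prediction term is assumed to have a known bound, which a bounded $d$ does not provide near the boundary.
Kim and Hovakimyan \cite{Kim} observe a constraint violation in simulations of that method.
They add an adaptive compensator, which is tuned with bounds on the error and on its derivatives in a tube determined by the initial gradient.
Finite-time and fixed-time flows have been made robust to bounded or vanishing additive perturbations \cite{Romero}, \cite{Budhraja}.
For H\"older noise, the closest results concern scalar equations with a singular repelling drift \cite{Hu}, \cite{DiNunno}.

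This paper gives necessary and sufficient conditions.
They require no knowledge of the disturbance size and cover finitely many convex constraints under Slater's condition.
Robustness is meant in the sense of Definition \ref{dfn:robust}, which concerns bounded solutions.
The results are the following.
\begin{itemize}
\item For bounded model errors, some barrier makes the tracking system robust if and only if $\int_1^\infty dr/\psi(r)<\infty$ (Theorem \ref{thm:bounded}). This is precisely the condition that separates fixed-time from finite-time convergence.
\item The pair \eqref{eqn:psi}, $B(z)=-1/z$ lies exactly at the threshold and is not robust. With $B(z)=e^{-1/z}$, an input bound, and a sufficient decay rate, all solutions remain feasible. For small $\tau\sup\norm d$ and a weight bounded above and away from zero, the tracking error is quadratic in this quantity after the time $2\tau$ (Corollary \ref{cor:loop}).
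\item For $\alpha$-H\"older paths, the condition becomes $\int_1^\infty\psi^{-2\alpha/(1+\alpha)}dr<\infty$ (Theorem \ref{thm:rough}). This is shown for radial corrections and regular barriers, without prediction if $\alpha>1/2$. The resulting exponent is in general larger than the scalar theory suggests, because two vibrating constraints can cancel the repulsion.
\end{itemize}

Section \ref{sec:setting} introduces the setting, and Section \ref{sec:main} proves the characterizations.
Section \ref{sec:case} analyzes an example, and Section \ref{sec:concl} lists open cases.

Notation: $\norm\cdot$ is the Euclidean or the spectral norm.
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{PROBLEM SETTING}\label{sec:setting}

At the state $x$, the desired control solves
\begin{equation}\label{eqn:problem}
\min_{u\in\R^m}J(u,x)\quad\mathrm{s.t.}\quad\varphi_i(u,x)\le0,\quad i=1,\dots,N.
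\end{equation}
The problem in \cite{Schmidt} has the single constraint
\begin{equation}\label{eqn:clf}
\varphi_1(u,x)=\nabla V(x)^\top[f(x)+g(x)u]+w(x)-\gamma
\end{equation}
with a Lyapunov function $V$, a decay rate $w$, and $\gamma>0$.
It satisfies the following assumptions, which are in force throughout.

\begin{asm}\label{asm:smooth}
The functions $J$, $\varphi_i$, $\nabla_uJ$, and $b_i:=\nabla_u\varphi_i$ are continuously differentiable in $(u,x)$.
\end{asm}

\begin{asm}\label{asm:convex}
Each $\varphi_i$ is convex in $u$, and $\nabla_{uu}J\succeq m_JI$ for some $m_J>0$.
\end{asm}

\begin{asm}\label{asm:slater}
There is a continuous feedback $\kappa$ with $\varphi_i(\kappa(x),x)<0$ for all $i$ and $x$.
\end{asm}

\begin{dfn}[Barrier]
A barrier is a convex, nondecreasing $C^2$ function $B:\R_{<0}\to\R$ with $B(z)\to\infty$ as $z\to0^-$.
It is \emph{regular} if $B''>0$ and $\varrho:=(B'')^{-1/2}$ is Lipschitz on every interval $[-a,0)$.
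\end{dfn}

Regularity is a scalar form of self-concordance \cite{Nesterov}.
It holds for $-\ln(-z)$, for $(-z)^{-p}$ with $p>0$, and for $e^{-1/z}$.
A regular barrier satisfies, on every interval $[-a,0)$,
\begin{equation}\label{eqn:regular}
\varrho(z)\le\Lambda\abs z,\qquad\sqrt{B''(z)}\le CB'(z),
\end{equation}
where $\Lambda$ is a Lipschitz constant of $\varrho$.
The first bound holds since $B''$ is unbounded near zero.
The second follows from $B'(z)\ge\int_{z-\varrho(z)}^zB''\ge c/\varrho(z)$.

Let the weight $\mu:\R_{\ge0}\to\R_{>0}$ be continuously differentiable, and set $y:=(x,\mu)$.
The \emph{slack} is $s:=\min_i(-\varphi_i)$.
For $s>0$, the relaxed cost is
\begin{equation}
\tilde J(u,y):=J(u,x)+\mu\sum_{i=1}^NB(\varphi_i(u,x)),
\end{equation}
and $u^\star(t)$ denotes the minimizer of $\tilde J(\cdot,y(t))$.
Abbreviate $\zeta:=\nabla_u\tilde J$, $H:=\partial\zeta/\partial u$, $G:=\partial\zeta/\partial y$, and let $v:=(f+gu,\dot\mu)$ be the nominal velocity of $y$.
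The tracking system is
\begin{equation}\label{eqn:tracker}
\dot u=-H^{-1}[\Psi(\zeta)+\chi Gv],
\end{equation}
where $\chi\in\{0,1\}$ switches the prediction off or on.
The correction is either \emph{componentwise} or \emph{radial}:
\[
\Psi(\zeta)_j=\psi(\abs{\zeta_j})\operatorname{sign}\zeta_j
\quad\text{or}\quad
\Psi(\zeta)=\psi(\norm\zeta)\frac\zeta{\norm\zeta},
\]
with $\Psi(0)=0$.
The gain $\psi:\R_{\ge0}\to\R_{\ge0}$ is continuous and nondecreasing, and it vanishes exactly at zero.
The system of \cite{Schmidt} is componentwise with $\chi=1$.
Radial corrections appear in \cite{Fazlyab}, \cite{Garg}.

For $\alpha\in(0,1]$, let $\Xi(\alpha,L)$ be the set of paths with $\xi(0)=0$ and $\norm{\xi(t)-\xi(t')}\le L\abs{t-t'}^\alpha$ for $\abs{t-t'}\le1$.
The pair $(u,x-\xi)$ solves a differential equation whose right-hand side is continuous on the open set $\{s>0\}$.
Hence, maximal solutions exist from every strictly feasible initial value.
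Uniqueness is not needed.
A bounded maximal solution can end in finite time only if $\inf_ts(t)=0$.

\begin{dfn}[Robustness]\label{dfn:robust}
A design $(\Psi,B,\chi)$ is \emph{$\alpha$-robust} if the following holds for all plants, problems, and weights as above, all $L\ge0$, and all compact $K\subset\R^m\times\R^n$.
The maximal solutions of \eqref{eqn:plant}, \eqref{eqn:tracker} with $\xi\in\Xi(\alpha,L)$ that stay in $K$
\begin{itemize}
\item[(R1)] exist, and thus are strictly feasible, for all $t\ge0$;
\item[(R2)] satisfy $\liminf_{t\to\infty}s(t)\ge\sigma$ with a common $\sigma>0$, provided that $\mu$, $1/\mu$, and $\dot\mu$ are bounded.
\end{itemize}
\end{dfn}

The set $K$ separates the loss of feasibility from an instability of the plant.
Corollary \ref{cor:loop} gives conditions under which all solutions are bounded.
Note that (R1) includes weights with $\mu(t)\to0$, and that (R2) asks for no convergence rate.
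For $L=0$ and $\chi=1$, every gain has both properties.

\section{MAIN RESULTS}\label{sec:main}

\subsection{Fixed-time gains and matching barriers}

For $\xi=0$ and $\chi=1$, the gradient obeys $\dot\zeta=-\Psi(\zeta)$.
Set $r:=\norm\zeta_\infty$ in the componentwise case and $r:=\norm\zeta$ in the radial case.
Then $\dot r=-\psi(r)$, so the settling-time is $\int_0^{r(0)}dr/\psi$.
The convergence is therefore finite-time if and only if $\int_0^1dr/\psi<\infty$.
It is fixed-time, that is, the settling-time is bounded over all initial values \cite{Polyakov}, if and only if also $\int_1^\infty dr/\psi<\infty$.

Robustness is governed by the quotient
\[
R_k(z):=\frac{B''(z)}{\psi(kB'(z))^\theta},\qquad\theta:=\frac{2\alpha}{1+\alpha},
\]
through the condition
\begin{equation}\label{eqn:C}
\lim_{z\to0^-}R_k(z)=0\quad\text{for every }k>0.
\end{equation}

\begin{lem}[Matching barriers]\label{lem:match}
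If some barrier satisfies \eqref{eqn:C}, then $\int_1^\infty\psi^{-\theta}dr<\infty$.
Conversely, if this integral is finite, then some regular barrier satisfies \eqref{eqn:C}.
\end{lem}

\begin{proof}
Since $B'(z)\to\infty$, the substitution $r=B'(z)$ gives
\begin{equation}\label{eqn:subst}
\int_{B'(z_0)}^\infty\psi(r)^{-\theta}dr=\int_{z_0}^0R_1(z)\,dz
\end{equation}
for $z_0$ near zero.
This proves the first claim.
The barrier for the converse is constructed in the appendix.
\end{proof}

The behavior near the boundary is measured by
\[
\lambda:=B'(-s)=\max_iB'(\varphi_i),\qquad M:=\lambda+\max_iB''(\varphi_i).
\]

\begin{lem}[Boundary estimates]\label{lem:est}
Let $\mathcal K\subset\R^m\times\R^n\times\R_{>0}$ be compact.
There is a $\lambda_0\ge1$ such that
\begin{equation}\label{eqn:est}
\norm\zeta\asymp\lambda,\quad\norm H+\norm G\le CM,\quad\norm{\nabla_y\tilde J}\le C\lambda
\end{equation}
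at all strictly feasible $(u,y)\in\mathcal K$ with $\lambda\ge\lambda_0$.
If \eqref{eqn:C} holds, then for each $k>0$, uniformly on $\mathcal K$,
\begin{equation}\label{eqn:small}
M/\psi(k\lambda)^\theta\to0\quad\text{as }\lambda\to\infty.
\end{equation}
\end{lem}

\begin{proof}
Differentiation gives
\begin{equation}\label{eqn:formulas}
\begin{aligned}
\zeta&=\nabla_uJ+\mu\textstyle\sum_iB'(\varphi_i)b_i,\\
H&=\nabla_{uu}J+\mu\textstyle\sum_i[B'(\varphi_i)\nabla_{uu}\varphi_i+B''(\varphi_i)b_ib_i^\top],\\
G&=G_0+\mu\textstyle\sum_iB''(\varphi_i)b_i\nabla_y\varphi_i^\top,
\end{aligned}
\end{equation}
where $\norm{G_0}\le C\lambda$ for $\lambda\ge1$.
Convexity of $B$ yields $\abs{B(\varphi_i)}\le C\lambda$.
All upper bounds in \eqref{eqn:est} follow.

For the lower bound, choose $\gamma_0>0$ with $\varphi_i(\kappa(x),x)\le-2\gamma_0$ on $\mathcal K$.
By convexity, $b_i^\top(u-\kappa(x))\ge\varphi_i+2\gamma_0$.
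This is at least $\gamma_0$ if $\varphi_i\ge-\gamma_0$, and for all other indices $B'(\varphi_i)\le B'(-\gamma_0)$.
Hence, $\zeta^\top(u-\kappa(x))\ge\mu\gamma_0\lambda-C$ for $s\le\gamma_0$, and $\norm\zeta\ge c\lambda$ for large $\lambda$.

Under \eqref{eqn:C}, the nonincreasing function $\psi^{-\theta}$ is integrable at infinity by \eqref{eqn:subst}.
Thus, $\lambda/\psi(k\lambda)^\theta\to0$.
Moreover, for every $\eps>0$, \eqref{eqn:C} and monotonicity give $B''(\varphi_i)\le\eps\psi(k\lambda)^\theta+C_\eps$ on $\mathcal K$.
This proves \eqref{eqn:small}.
\end{proof}

In particular, the limits $s\to0$, $\lambda\to\infty$, $\norm\zeta\to\infty$, and $\tilde J\to\infty$ are equivalent on $\mathcal K$.

\subsection{Bounded model errors}

The following instance of \eqref{eqn:clf}, with $V=x^2/2$, $w=x^2$, $\gamma=1$, and $\kappa=-2x$, serves as a test problem:
\begin{equation}\label{eqn:test}
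\dot x=x+u+d,\quad J=u^2/2,\quad\varphi_1=2x^2+xu-1.
\end{equation}
With $B'$ and $B''$ evaluated at $-s$, one has $\zeta=u+\mu B'x$ and, for $\chi=1$,
\begin{equation}\label{eqn:testdyn}
\begin{aligned}
\dot\zeta&=-\Psi(\zeta)+\mu\left[B'+(2x^2+1-s)B''\right]d,\\
x\dot x&=1-s-x^2+xd.
\end{aligned}
\end{equation}

\begin{thm}[Bounded model errors]\label{thm:bounded}
Let $\alpha=\chi=1$, let $\Psi$ be componentwise or radial, and let $B$ be any barrier.
The design is $1$-robust if and only if \eqref{eqn:C} holds.
If $\liminf_{z\to0^-}R_k(z)>0$ for some $k$, then already (R1) fails.
Moreover, a barrier that makes the design $1$-robust exists if and only if $\int_1^\infty dr/\psi<\infty$.
For a finite-time convergent gain, this is equivalent to fixed-time convergence.
\end{thm}

\begin{proof}
Here $\theta=1$.
The statement on the existence of a barrier follows from the first statement and Lemma \ref{lem:match}.
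The rest is shown in three parts.

\underline{Part 1:} Sufficiency.
On a finite horizon, or on $\R_{\ge0}$ under the hypothesis of (R2), $(u,y)$ stays in a compact set $\mathcal K$.
With $d=\dot\xi$, one has $\dot\zeta=-\Psi(\zeta)+G(d^\top,0)^\top$, and thus
\begin{equation}\label{eqn:rdot}
\dot r\le-\psi(r)+L\norm G
\end{equation}
almost everywhere.
By Lemma \ref{lem:est}, there is an $r_0>0$, common to all solutions, such that $L\norm G\le\psi(r)/2$ whenever $r\ge r_0$.
Hence, $r(t)\le\max\{r(0),r_0\}$, which bounds $s$ from below and proves (R1).
Furthermore, $r(t)\le r_0$ for $t\ge2\int_{r_0}^\infty dr/\psi$, which proves (R2).

\underline{Part 2:} Necessity.
If \eqref{eqn:C} fails, there are $k,A>0$ and $s_j\to0$ with $\psi(kB'(-s_j))\le AB''(-s_j)$.
Consider \eqref{eqn:test} with $\bar x:=\sqrt{1+A/k}$ and $\mu\equiv k/\bar x$.
Let $j$ be large.
For $x\in[\sqrt{1-s_j},\bar x]$, set
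\[
u:=\frac{1-s_j-2x^2}{x}<0,\qquad d:=\frac{x^2-1+s_j}{x}\in[0,\bar x].
\]
Then the slack is $s_j$, $\dot x=0$, and $0<\zeta\le kB'$.
At $x=\sqrt{1-s_j}$, one has $d=0$ and therefore $\dot\zeta<0$.
At $x=\bar x$, \eqref{eqn:testdyn} gives
\[
\dot\zeta\ge-AB''+2\mu\bar x(\bar x^2-1)B''=AB''>0.
\]
Thus, $\dot x=\dot\zeta=0$ at some intermediate $x$, and then also $\dot u=0$.
These equilibria lie in one compact set, their constant disturbances are bounded by $\bar x$, and their slacks tend to zero.
This contradicts (R2).

\underline{Part 3:} Loss of feasibility.
Let $\psi(kB')\le AB''$ on $[-s_0,0)$, where $s_0$ is so small that $k^2B'(-s_0)>As_0$.
Take $f=g=0$, $J=u^2/2$, $\varphi_1=u-x$, and $\mu\equiv k$, so that $v=0$.
Set $s(t):=s_0-t$, and let $u$ solve
\[
\dot u=-\frac{\Psi(u+kB'(-s))}{1+kB''(-s)},\qquad u(0)=0.
\]
As long as $u+kB'(-s)>0$, one has $u\le0$ and $-A/k\le\dot u\le0$.
By the choice of $s_0$, this persists on $[0,s_0)$.
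Hence, $x:=u+s$ is Lipschitz, and $\xi:=x-x(0)$, continued as a constant, is an admissible disturbance.
The bounded solution $(u,x)$ reaches the boundary at $t=s_0$.
\end{proof}

\begin{rem}[Exponential convergence]
If $\int_1^\infty dr/\psi=\infty$, as for a linear gain, then $R_1$ is unbounded near zero for every barrier by \eqref{eqn:subst}.
Thus, $A$ in Part 2 can be taken arbitrarily small, and (R2) fails for arbitrarily small constant disturbances.
\end{rem}

For $B(z)=e^{-1/z}$, one has $B''\asymp B'\ln^2B'$ near zero.
Hence, the gain \eqref{eqn:psi} satisfies \eqref{eqn:C} for $\alpha=1$.
This gives a closed-loop result in which boundedness is a conclusion.

\begin{cor}[Disturbed closed loop]\label{cor:loop}
Let $\chi=1$, let $\psi$ be \eqref{eqn:psi}, and let $B(z)=e^{-1/z}$.
Let the constraints include \eqref{eqn:clf}, with $V$ radially unbounded, and an input bound $\norm u^2\le\bar u(x)^2$.
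Suppose that $\norm d\le L$ and that
\[
w(x)\ge\gamma+L\norm{\nabla V(x)}\quad\text{whenever }V(x)=V_0.
\]
Then every maximal solution with $V(x_0)\le V_0$ exists, is strictly feasible, and satisfies $V\le V_0$ for all $t\ge0$.
If $\mu$ and $1/\mu$ are bounded, there is a $\Gamma>0$, independent of $\tau$, $L$, and the solution, such that $\Gamma\tau L\le1$ implies
\[
\norm{u(t)-u^\star(t)}\le\frac{\sqrt m}{m_J}(\Gamma\tau L)^2\quad\text{for all }t\ge2\tau.
\]
\end{cor}

\begin{proof}
Almost everywhere, $\dot V\le\varphi_1+\gamma-w+L\norm{\nabla V}$.
The right-hand side is continuous in $t$ and negative when $V=V_0$.
Hence, $V\le V_0$, and by the input bound all solutions stay in one compact set.
Theorem \ref{thm:bounded} gives the first claim.
By Lemma \ref{lem:est}, $\norm G\le\frac{\pi\Gamma}2(1+r^{3/2})$ for some $\Gamma$.
Thus, \eqref{eqn:rdot} gives $\dot r\le-\psi(r)/2$ for $r\ge(\Gamma\tau L)^2$.
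The second claim follows from $\int_0^\infty dr/\psi=\tau$ and $\norm{u-u^\star}\le\norm\zeta/m_J$.
\end{proof}

An input bound is always available under the assumptions of \cite{Schmidt}, for instance $\bar u^2=1+\norm\kappa^2$.
For $d=0$, the settling-time $\tau$ is retained, since the nominal gradient dynamics does not involve $B$.

\subsection{H\"older disturbances}

For $\alpha<1$, the gradient $\zeta(t)$ need not be differentiable, and \eqref{eqn:rdot} is not available.
Instead, $y$ is frozen while $u$ travels a short distance in the local Hessian norm known from interior-point theory \cite{Nesterov}.

\begin{thm}[H\"older disturbances]\label{thm:rough}
Let $\Psi$ be radial, let $B$ be regular, and let $\alpha\in(0,1]$.
Assume $\chi=0$ or $\alpha\le1/2$.
The design is $\alpha$-robust if and only if \eqref{eqn:C} holds.
If $\liminf_{z\to0^-}R_k(z)>0$ for some $k$, then already (R1) fails.
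Moreover, a regular barrier that makes the design $\alpha$-robust exists if and only if
\[
\int_1^\infty\psi(r)^{-2\alpha/(1+\alpha)}\,dr<\infty.
\]
\end{thm}

\begin{proof}
The last statement follows from the first and Lemma \ref{lem:match}.
Parts 1 and 2 prove sufficiency, and Part 3 gives the counterexamples.

\underline{Part 1:} A backward estimate.
Assume \eqref{eqn:C}.
On a finite horizon, or on $\R_{\ge0}$ under the hypothesis of (R2), $(u,y)$ stays in a compact box $\mathcal K$ on which $\mu>0$, and $\norm v\le C$.
Hence, $\norm{y(t)-y(t')}\le L_1\abs{t-t'}^\alpha$ for $\abs{t-t'}\le1$ with some $L_1\ge1$.
All constants below are common to the solutions under consideration.
Let $F(t):=\tilde J(u(t),y(t))$.

\emph{Claim.} There are $\lambda_*\ge2\lambda_0$ and $c_0>0$ with the following property.
If $\lambda(t_1)\ge\lambda_*$ and $t_1\ge\lambda(t_1)^{-1/2}$, then
\begin{equation}\label{eqn:claim}
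F(t_0)\ge F(t_1)+c_0
\end{equation}
for some $t_0\in[t_1-\lambda(t_1)^{-1/2},t_1)$.

Let $\norm e_H^2:=e^\top He$ and $\norm e_*^2:=e^\top H^{-1}e$, with $H$ evaluated at $(u(t),y(t))$.
By \eqref{eqn:formulas}, $H\succeq m_JI$ and $H\succeq\mu B''(\varphi_i)b_ib_i^\top$.
Therefore,
\begin{equation}\label{eqn:norms}
\norm e\le C\norm e_H,\quad\norm e_*\le C\norm e,\quad\norm{b_i}_*\le C\varrho(\varphi_i).
\end{equation}
Denote the values of $\lambda$, $M$, $x$, $y$, $\varphi_i$ at time $t_1$ by $\lambda_1$, $M_1$, $x^1$, $y^1$, $z_i$.
Set $\varrho_i:=\varrho(z_i)$ and $\delta:=\lambda_1/\sqrt{M_1}$.
By \eqref{eqn:regular},
\begin{equation}\label{eqn:scales}
\varrho_i^{-1}\le\sqrt{M_1}\le C\lambda_1,\qquad\delta\ge c.
\end{equation}
Constants $0<\eps_0\le\eta\le1$ and $\lambda_*$ will be chosen in the order $\eta,\eps_0,\lambda_*$.
Define
\[
\eps:=\eps_0M_1^{-1/2},\qquad T:=(\eps/L_1)^{1/\alpha}\le\lambda_1^{-1/2}.
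\]
Let $t_0$ be the smallest time in $[t_1-T,t_1]$ with $\int_{t_0}^{t_1}\norm{\dot u}_H\,dt\le\eta$.
On $[t_0,t_1]$, one has $\norm{y(t)-y^1}\le\eps\le\eta\varrho_i$ for all $i$.

\emph{(a) The constraint values hardly change.}
Consider the points $(u(t),y')$ with $t\in[t_0,t_1]$ and $y'=(x',\mu')$ on the segment from $y(t)$ to $y^1$.
Let $\Lambda$ be a Lipschitz constant of $\varrho$ on an interval $[-a,0)$ that contains all negative values of the $\varphi_i$ on $\mathcal K$.
Suppose that
\begin{equation}\label{eqn:boot}
\abs{\varphi_i(u(t),x')-z_i}\le\varrho_i/(2\Lambda)\quad\text{for all }i
\end{equation}
at all such points with $t$ in some interval $[t',t_1]$.
By \eqref{eqn:regular}, these points are strictly feasible, and $\varrho(\varphi_i)\in[\varrho_i/2,3\varrho_i/2]$ there.
With \eqref{eqn:norms},
\[
\Big|\frac d{dt}\varphi_i(u(t),x^1)\Big|\le\abs{b_i^\top\dot u}+C\eps\norm{\dot u}\le C\varrho_i\norm{\dot u}_H.
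\]
Replacing $x^1$ by $x'$ changes $\varphi_i$ by at most $C\eps$.
Thus, the left-hand side of \eqref{eqn:boot} is at most $C\eta\varrho_i$, which is below $\varrho_i/(4\Lambda)$ for small $\eta$.
By continuity, this bound extends to $[t_0,t_1]$.
It implies
\[
\abs{B'(\varphi_i)-B'(z_i)}\le C\eta/\varrho_i\le C\eta\lambda_1.
\]
Fix $\eta$ so small that also $\lambda\in[\lambda_1/2,2\lambda_1]$ at all these points.
Then $M\le4M_1$ there, and \eqref{eqn:est} applies.

\emph{(b) The control descends the frozen cost.}
Since $\norm e_*\ge\norm e/\norm H^{1/2}$ and $1/\theta-1/2=1/(2\alpha)$,
\begin{equation}\label{eqn:lower}
\norm\zeta_*\ge c\delta,\qquad\norm{\Psi(\zeta)}_*\ge QM_1^{1/(2\alpha)}
\end{equation}
on $[t_0,t_1]$, where $Q:=c\,\psi(c\lambda_1)/M_1^{1/\theta}$.
By \eqref{eqn:small}, $Q\to\infty$ uniformly as $\lambda_1\to\infty$.
Mark values at $(u(t),y^1)$ by a hat.
By \eqref{eqn:formulas}, $\hat\zeta-\zeta$ differs from $\mu\sum_i[B'(\hat\varphi_i)-B'(\varphi_i)]b_i$ by a vector of norm at most $C\lambda_1\eps$.
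The $i$-th bracket is at most $C\eps\varrho_i^{-2}$ in modulus.
Thus, \eqref{eqn:norms} and \eqref{eqn:scales} give, for small $\eps_0$,
\[
\norm{\hat\zeta-\zeta}_*\le C\lambda_1\eps=C\eps_0\delta\le\tfrac18\norm\zeta_*.
\]
In the same way, $\norm{Gv}_*\le C\lambda_1\le CM_1$.
If $\chi=1$, then $1/(2\alpha)\ge1$.
Hence, for large $\lambda_*$ and either value of $\chi$,
\[
\norm{\chi Gv}_*\le\tfrac18\norm{\Psi(\zeta)}_*.
\]
It follows that $\frac78\norm\Psi_*\le\norm{\dot u}_H\le\frac98\norm\Psi_*$.
Since $\Psi(\zeta)$ is a positive multiple of $\zeta$,
\begin{equation}\label{eqn:descent}
\begin{aligned}
-\frac d{dt}\tilde J(u(t),y^1)&=\hat\zeta^\top H^{-1}[\Psi(\zeta)+\chi Gv]\\
&\ge\left(1-\tfrac28-\tfrac1{64}\right)\norm\zeta_*\norm\Psi_*\\
&\ge c\delta\norm{\dot u}_H.
\end{aligned}
\end{equation}

\emph{(c) The descent exceeds the freezing error.}
If $t_0=t_1-T$, then \eqref{eqn:lower} gives $\int_{t_0}^{t_1}\norm{\dot u}_H\,dt\ge\frac78Q(\eps_0/L_1)^{1/\alpha}$, which exceeds $\eta$ for large $\lambda_*$.
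Hence, $t_0>t_1-T$, and the integral equals $\eta$.
By \eqref{eqn:descent}, $\tilde J(u(t_0),y^1)\ge F(t_1)+c\eta\delta$.
By (a) and \eqref{eqn:est},
\[
\abs{F(t_0)-\tilde J(u(t_0),y^1)}\le C\lambda_1\eps=C\eps_0\delta.
\]
The constants $c,C$ do not depend on $\eps_0$.
Choosing $\eps_0$ small compared with $\eta$ and using $\delta\ge c$ proves the claim.

\underline{Part 2:} Sufficiency.
If a maximal solution in $K$ ends at $t^+<\infty$, then $F$ is unbounded.
The first times $t_j$ at which $F$ reaches a large level $j$ satisfy $t_j\to t^+>0$ and $\lambda(t_j)\to\infty$.
By \eqref{eqn:claim}, $F$ exceeds $j$ before $t_j$ for large $j$, a contradiction.
This proves (R1).

For (R2), choose $F_0$ such that $F>F_0$ implies $\lambda\ge\lambda_*$.
If $t\ge1$ and $F(t)>F_0$, apply the claim repeatedly, backwards in time.
Each step has length at most one and raises $F$ by at least $c_0$.
Since $F$ is bounded on $[0,t]$, the steps arrive in $[0,1)$, and their number exceeds $t-1$.
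Thus, $F(t)\le\max_{[0,1]}F-c_0(t-1)$.
Consequently, $F(t)\le F_0$ for all large $t$, which gives a common lower bound on $s$.

\underline{Part 3:} Necessity.
If \eqref{eqn:C} fails, there are $k,A>0$ such that the set
\[
S:=\{s\in(0,s_0]:\psi(kB'(-s))^\theta\le AB''(-s)\}
\]
accumulates at zero.
Here $s_0>0$ is small.
If $\liminf R_k>0$, one can arrange $S=(0,s_0]$.
Let $s(t)$ be a constant in $S$ or, in the latter case, $s(t)=s_0-t$.

Take $m=3$, $n=6$, $f=g=0$, $\mu\equiv k/4$, $J=\norm u^2/2$, and
\[
\begin{aligned}
\varphi_1&=x_1u_1+x_2u_2-2u_3+x_3,\\
\varphi_2&=x_4u_1+x_5u_2-u_3+x_6.
\end{aligned}
\]
Assumption \ref{asm:slater} holds with $\kappa=(0,0,1+\norm x)^\top$.
Moreover, $v=0$, and $x=x_0+\xi$ can be prescribed.
Set $\nu:=\mu B'(-s)$ and $\beta:=(\mu B''(-s))^{-1/2}$.
For an angle $\omega(t)$, let
\[
e_1:=(\cos\omega,\sin\omega,0)^\top,\quad e_2:=(-\sin\omega,\cos\omega,0)^\top,
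\]
and $e_3:=(0,0,1)^\top$.
Define $x(t)$ by $x_3=-s$, $x_6=3/\nu-s$, and
\[
b_1=-7\beta e_2-2e_3,\qquad b_2=-\frac3\nu e_1-4\beta e_2-e_3.
\]
At $u=e_1$, both constraints have the value $-s$, and
\[
\begin{aligned}
\zeta&=e_1+\nu(b_1+b_2)=-2e_1-11\nu\beta e_2-3\nu e_3,\\
He_2&=e_2-\frac{7b_1+4b_2}\beta=\frac{12}{\nu\beta}e_1+66e_2+\frac{18}\beta e_3.
\end{aligned}
\]
Thus, $He_2=-6\zeta/(\nu\beta)$, that is, the Newton direction is tangent to the circle described by $e_1$.
Since $\dot e_1=\dot\omega e_2$, the curve $u(t)=e_1$ solves \eqref{eqn:tracker} if
\[
\dot\omega=\frac{\nu\beta\,\psi(\norm\zeta)}{6\norm\zeta}.
\]
The right-hand side depends only on $s(t)$, so this defines $\omega$.
For small $s_0$, one has $3\nu\le\norm\zeta\le4\nu=kB'(-s)$.
The definition of $S$ then yields
\[
0\le\dot\omega\le C\beta^{1-2/\theta}=C\beta^{-1/\alpha}.
\]

It remains to check that $x$ is H\"older continuous.
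By regularity and \eqref{eqn:regular}, the amplitudes $\beta$ and $1/\nu$ are Lipschitz in $s$, and $1/\nu\le C\beta$.
For $0<t'-t\le1$, let $\beta_*$ be the minimum of $\beta$ on $[t,t']$.
Comparing the amplitudes with their values at a minimizing time gives
\[
\begin{aligned}
\norm{x(t')-x(t)}&\le C(t'-t)+C\beta_*\min\{1,\beta_*^{-1/\alpha}(t'-t)\}\\
&\le C(t'-t)^\alpha,
\end{aligned}
\]
where $\min\{1,a\}\le a^\alpha$ was used.
The constant does not depend on the choice of $s(\cdot)$, and all these solutions lie in one compact set.
Constant slacks tending to zero contradict (R2).
For $s(t)=s_0-t$, the path $\xi$ has a limit at $s_0$ and is continued as a constant.
The solution then reaches the boundary at $t=s_0$, which contradicts (R1).
\end{proof}

\begin{cor}[Critical exponents]\label{cor:exp}
In the setting of Theorem \ref{thm:bounded} or \ref{thm:rough}, let $\psi(r)\asymp r^q$ for large $r$.
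Let $B(z)=(-z)^{-p}$ with $p>0$, or $B(z)=-\ln(-z)$ with $p=0$.
The design is $\alpha$-robust if
\begin{equation}\label{eqn:exp}
q>\frac{1+\alpha}{2\alpha}\cdot\frac{p+2}{p+1},
\end{equation}
and otherwise (R1) fails.
For $B(z)=e^{-1/z}$, the same holds with the condition $q>\frac{1+\alpha}{2\alpha}$, which no regular barrier improves.
\end{cor}

\begin{proof}
Near zero, $R_k\asymp(B')^{(p+2)/(p+1)-q\theta}$ in the first case and $R_k\asymp(B')^{1-q\theta}\ln^2B'$ in the second.
Finally, $\int_1^\infty r^{-q\theta}dr<\infty$ if and only if $q\theta>1$.
\end{proof}

\begin{rem}[Comparison with the scalar theory]
For the constraint $u\le x$ with $f=g=0$ and constant $\mu$, the slack of a bounded solution is driven by $\xi$ and by a drift of order $s^{-((p+1)q-p-2)}$.
The positivity condition of \cite[Theorem 2.3]{DiNunno} requires the exponent $(p+1)q-p-2$ to exceed $(1-\alpha)/\alpha$, that is, $q>1+\frac1{\alpha(p+1)}$.
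The threshold \eqref{eqn:exp} is larger by $\frac{(1-\alpha)p}{2\alpha(p+1)}$.
Part 3 shows the reason: between two almost parallel constraints, the Newton step gains slack by moving sideways, and a small rotation of the normals removes this gain.
\end{rem}

\begin{rem}[White noise]
Brownian paths are almost surely $\alpha$-H\"older on bounded intervals for every $\alpha<1/2$, and (R1) involves only bounded intervals.
Hence, a radial design, with or without prediction, satisfies (R1) for almost every Brownian path if $q>3$ for $-\ln(-z)$, if $q>9/4$ for $-1/z$, and if $q>3/2$ for $e^{-1/z}$.
Sharpness for this particular noise is not claimed.
\end{rem}

\section{CASE STUDY AND DISCUSSION}\label{sec:case}

The gain \eqref{eqn:psi} with $B(z)=-1/z$ has $q=3/2$ and $p=1$, which gives equality in \eqref{eqn:exp} for $\alpha=1$.
It is now shown that with a vanishing weight, as used in \cite{Schmidt}, even an arbitrarily small disturbance can destroy feasibility.

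Consider \eqref{eqn:test} with $\chi=1$, the gain \eqref{eqn:psi}, $\mu(t)=e^{-t}/16$, and a constant $d>0$.
The loop starts at $x_0=1$ with the optimal control $u(0)=u^\star(0)$, so that $\zeta(0)=0$.
The barriers $-1/z$ and $e^{-1/z}$ are compared.

For both barriers, $\mu B'(-1)<2$.
If $x>0$ and $s\ge1$, then $u\le-2x$ and hence $\zeta<0$.
Thus, $x>0$ and $\zeta\ge0$ imply $s<1$, and \eqref{eqn:testdyn} gives
\begin{equation}\label{eqn:case}
\dot\zeta\ge-\psi(\zeta)+2\mu B''x^2d,\qquad d-x<\dot x<d-x+1/x.
\end{equation}
Therefore, every solution satisfies $\zeta\ge0$, $\min\{1,d\}\le x\le1+d$, and $-2x<u<1/x$ as long as it exists.
In particular, it is bounded.

For $B(z)=e^{-1/z}$, Theorem \ref{thm:bounded} now shows that the control is strictly feasible for all times, for every $d$ and $\tau$.

For $B(z)=-1/z$, the bound $x^2\ge3/4$ is preserved.
Indeed, $\dot x\le0$ at $x^2=3/4$ would imply $u<-x$ and $s>1/4$, hence $\mu B'<1$ and $\zeta<0$.
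It follows that $u<1/x-2x<-1/2$, so $a:=\mu B'x=\zeta-u\ge\zeta+1/2$.
Since $\mu B''=2(\mu B')^{3/2}/\sqrt\mu$,
\[
2\mu B''x^2\ge\frac{3a^{3/2}}{\sqrt\mu},\qquad\psi(\zeta)\le\frac{3\pi}\tau a^{3/2}.
\]
For $t\ge t_d:=\max\{0,2\ln\frac\pi{2d\tau}\}$, one has $d/\sqrt\mu\ge2\pi/\tau$, and \eqref{eqn:case} yields
\[
\dot\zeta\ge\frac{3\pi}\tau\left(\zeta+\tfrac12\right)^{3/2}.
\]
A nonnegative solution of this inequality cannot exist for longer than $2\sqrt2\,\tau/(3\pi)<\tau/3$.
Since $(u,x)$ is bounded, the control reaches the boundary before the time $t_d+\tau/3$.
For $\tau=3$ and $d=10^{-3}$, this happens before $t=14$.

Thus, no choice of the settling-time saves the inverse barrier in this example, whereas the exponential barrier needs no tuning.
This does not contradict the feasibility result of \cite{Schmidt}, which concerns $d=0$.

\section{CONCLUSION AND OUTLOOK}\label{sec:concl}

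Robust feasibility of bounded solutions of the tracking system was characterized by one growth condition that links the gain to the barrier.
For bounded model errors, a suitable barrier exists exactly when the gain has the property at infinity that distinguishes fixed-time from finite-time convergence.
For H\"older disturbances, radial corrections, and regular barriers, the same condition holds with $\psi^{2\alpha/(1+\alpha)}$ in place of $\psi$, if $\alpha\le1/2$ or the prediction is switched off.

Componentwise corrections with $\alpha<1$ and active prediction with $1/2<\alpha<1$ are not covered.
The counterexample of Theorem \ref{thm:rough} uses two constraints, so the threshold for the single constraint \eqref{eqn:clf} may be lower when $\alpha<1$.
Sampled implementations, which limit the speed of the control, are a further topic.

\section{APPENDIX}

The converse statement of Lemma \ref{lem:match} is proved here.

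\begin{proof}
The function $h:=\psi^{-\theta}$ is nonincreasing and integrable at infinity, so $rh(r)\to0$ as $r\to\infty$.
For each integer $j\ge1$, there is thus an $r_j\ge1$ such that $h_j(r):=h(\max\{r,r_j\}/j)$ satisfies $\int_0^\infty h_j\le2^{-j}$.
In particular, $h_j\le2^{-j}$.
The sum $\bar h:=\sum_jh_j$ is positive, finite, nonincreasing, and integrable.
Every index with $j\ge1/k$ and $r_j\le r$ contributes at least $h(kr)$.
Hence, $h(kr)/\bar h(r)\to0$ as $r\to\infty$ for every $k>0$.

For $r>0$, define
\[
a(r):=\min\Big\{r,\ \inf_{r'\ge0}\big(\bar h(r')^{-1/2}+\abs{r-r'}\big)\Big\}.
\]
This function is $1$-Lipschitz.
Distinguishing $r'\le r/2$ and $r'>r/2$ gives
\[
\min\{r/2,\bar h(r/2)^{-1/2}\}\le a(r)\le\min\{r,\bar h(r)^{-1/2}\}.
\]
Therefore, $a^{-2}$ is integrable at infinity but not at zero, and $z(r):=-\int_r^\infty a^{-2}$ is a $C^1$ diffeomorphism from $\R_{>0}$ onto $\R_{<0}$.
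Let $B$ be a primitive of its inverse.
Then $B'>0$ and $B''=a(B')^2>0$.
For $r\ge1$,
\[
B(z(r))-B(z(1))=\int_1^r\frac{r'\,dr'}{a(r')^2}\ge\ln r,
\]
so $B$ is a barrier.
It is regular, since $\varrho=1/a(B')$ is locally Lipschitz with $\abs{\varrho'}=\abs{a'(B')}\le1$ almost everywhere.
Finally, $R_k(z(r))=a(r)^2h(kr)\le h(kr)/\bar h(r)\to0$, which is \eqref{eqn:C}.
\end{proof}

\end{document}
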